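# A log log n Law for the Worst-Case Excess Delay of Decentralized Sequential Sensing with Independent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative sequential spectrum sensing, secondary users report to a fusion center over low-rate links. For bounded log-likelihood ratios, Yilmaz, Moustakides and Wang use about $\log_2|\log\alpha|$ bits per message to stay within a constant delay of the centralized sequential probability ratio test (SPRT), where $\alpha$ is the false alarm probability. We determine what is possible with no bound or moment condition. We consider a fixed number $K\ge2$ of independent users with i.i.d. observations and known, mutually absolutely continuous distributions. The users have local memory and a common clock, and each sends one of $q$ symbols per slot without feedback.

If the SPRT has mean delays at most $n$, then for fixed $q$ the worst-case excess delay at the same error probabilities is $(1+o(1))\log_q\log n$. An event-triggered scheme with vanishing message rate attains it, whereas reporting at a fixed period $T$ costs asymptotically $T$ times as much. When both error probabilities vanish at the same rate, $\Theta(\log\log|\log\alpha|)$ bits per message are sufficient for bounded excess delay, and necessary in the worst case. For finite Kullback–Leibler numbers, a fixed number of bits suffices exactly when an explicit entropy is finite.

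## I. Introduction

A cognitive radio network must decide quickly and reliably whether a primary user is active. In cooperative sensing, several secondary users (SUs) observe the band and a fusion center (FC) makes the decision. If the FC sees all the data, the SPRT minimizes the mean delay [2]. The reporting links, however, carry few bits, and the question is how much delay this adds.

Decentralized sequential tests have been studied under several memory and feedback structures [3]. With local memory, the ratio of the delay to that of the SPRT can tend to one [4]. Level-triggered sampling keeps the *difference* bounded for continuous-path observations [5], a property called order-2 optimality. In discrete time, Yilmaz, Moustakides and Wang [1] quantize the overshoot with about $\log_2|\log\alpha|$ bits for this purpose. Yilmaz and Wang [6] encode it in one of about $|\log\alpha|$ pulse positions. Both works assume that the log-likelihood ratio (LLR) of a sample, or the overshoot, is bounded. The related analysis of change detection in [7] assumes a second moment. The papers [1], [6] leave open how many bits are necessary.

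In this paper we allow arbitrary pairs of mutually absolutely continuous distributions, with observations i.i.d. in time and independent across a fixed number $K\ge2$ of SUs. The SUs may use their memory and a common clock, and there is no feedback. We obtain three results.

1. With a fixed number $q$ of symbols per slot, any SPRT with mean delays at most $n$ can be decentralized with no increase in either error probability and with $(1+o(1))\log_q\log n$ extra slots. One heavy-tailed model shows that this is optimal, including the constant.
2. Let the error probabilities vanish at the same rate, and let $s=\log_2q$. Then $s=\Omega(\log\log|\log\alpha|)$ gives bounded excess delay in every model, and $s-\log_2\log|\log\alpha|\to\infty$ gives vanishing excess delay. In the heavy-tailed model both conditions are necessary.
3. In the same limit, if the Kullback–Leibler numbers are finite, a fixed number of bits gives bounded excess delay if and only if the order of magnitude of each size-biased LLR has finite entropy. One bit is then enough.

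The closest distribution-free result we know is that of Pensia, Jog and Loh [8]; see also [9]. For fixed-sample tests that quantize each sample separately, they show that the sample size $n$ is *multiplied* by a factor of order $\max\{1,(\log n)/q\}$ in the worst case. Our SUs have memory, and our loss is *additive*. As in [8], we use a geometric grid and a hard example that spreads information over many scales.

Three other ideas are borrowed. Quantizing relative to the receiver's conditional law comes from posterior matching [10] and sign-of-innovations filtering [11]. Our example is suggested by infinite-mean renewal theory [12]. Appendix C uses a code of Elias type [13].

Section II formulates the problem and Section III describes the schemes. Section IV states the bounds and compares them with earlier ones. Section V concludes, and the appendices contain the main proofs.

## II. Problem Formulation and Background

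### A. The Centralized Test

In slot $t$, SU $k$ observes $y_t^k$. Under $\mathsf H_i$, $i=0,1$, all observations are independent and $y^k_t$ has density $f_i^k$. We assume only that $f_0^k$ and $f_1^k$ define distinct, mutually absolutely continuous laws. We call such a collection a *model*. Put
$$l_t^k=\log\frac{f_1^k(y_t^k)}{f_0^k(y_t^k)},\qquad L_t^k=\sum_{v\le t}l_v^k,\qquad L_t=\sum_{k=1}^KL_t^k .$$

A test $(\mathcal T,\delta)$ may be randomized and may stop at time $0$. Its mean delay must be finite under both hypotheses. An SPRT $\mathcal S$ stops when $L_t$ leaves a bounded open interval containing $0$. Throughout, $\alpha$ and $\beta$ are its Type-I and Type-II error probabilities, and
$$a=|\log\alpha|,\qquad n\ge\max\{\mathsf E_0[\mathcal S],\mathsf E_1[\mathcal S]\}.$$
By the Wald–Wolfowitz theorem [2], $\mathsf E_i[\mathcal T]\ge \mathsf E_i[\mathcal S]$ for $i=0,1$ whenever
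$$\mathsf P_0(\delta=1)\le\alpha,\qquad \mathsf P_1(\delta=0)\le\beta. \tag{1}$$

We record some standard estimates, each of which has a mirror image under $\mathsf H_0$. For $x>0$, a finite stopping time $\sigma$ and a test satisfying (1), a change of measure gives
$$\mathsf P_1\Big(\inf_{t\ge\sigma}L_t\le L_\sigma-x\Big)\le e^{-x},\qquad \mathsf P_1(\delta=1,\ L_{\mathcal T}\le a-x)\le e^{-x}. \tag{2}$$
Chernoff's bound gives, for real $x$ and $0<u<1$,
$$U(x):=\sum_{t\ge0}\mathsf P_1(L_t\le x)\le\frac{e^{ux}}{1-\mathsf E_1[e^{-uL_1}]}. \tag{3}$$
The denominator is positive and concave in $u$. Hence $U(-x)\le Ce^{-x/2}$ and $U(x)\le C(1+x)$ for $x\ge0$, with $C$ depending on the model.

The quantity $U(x)$ bounds the mean time to pass level $x$. By the strong Markov property, it also bounds the mean number of visits to any interval of length $x$. In particular, $\mathsf E_1[\mathcal S]\le C(1+a)$, since the upper threshold of $\mathcal S$ is at most $a$.

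### B. Decentralized Tests

In each slot, each SU sends one of $q\ge2$ symbols, chosen as a function of its own observations so far. Silence counts as a symbol. The FC stops and decides using the symbols received. We call this a *$q$-ary test*. It is *$T$-periodic* if the SUs are silent except at multiples of $T$, so $T=1$ is no restriction.

Level-triggered sampling with $s$-bit messages is a $(2^s+1)$-ary test. Our lower bounds allow private and common randomization. Our schemes randomize only at the FC.

### C. Example: A Gaussian Detector with Heavy-tailed SNR

Take the Gaussian detector of [1], and let the signal-to-noise ratio (SNR) be drawn independently for every SU and slot, exceeding $x$ with probability $1/(1+x)$. The normalized received energy has densities
$$f_0(y)=e^{-y},\qquad f_1(y)=\int_0^1ve^{-vy}\,dv,\qquad y\ge0. \tag{4}$$
Here $l(y)=\log\int_0^1ve^{(1-v)y}dv$ satisfies $l(0)=-\log2$ and $0<l'<1$. Also $f_1(y)\sim y^{-2}$ and $l(y)\sim y$. Consequently, under $\mathsf P_1$,
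$$l\ge-\log 2,\qquad \mathsf P_1(l>x)\le \frac1x\ \ (x>0),\qquad l\text{ has density at least }\frac1{2x^2}\text{ for large }x. \tag{5}$$
In this model $\mathsf E_1[l]=\infty$.

## III. Decentralized Sensing via Conditional Quantiles

### A. The Quantizer at each SU

Fix $\eta,\gamma\in(0,\frac12]$ and put $u_j=\gamma((1+\eta)^j-1)$. Let $u_1,\dots,u_J$ be the grid points in $(0,1)$, so that
$$J\le(2/\eta)\log(1+1/\gamma).$$
For a law $\mu$ on the line, let $x_\mu(u)=\max\{x:\mu[x,\infty)\ge u\}$.

Suppose a statistic $\xi$ has law $\mu_i$ under $\mathsf H_i$. Its *lower value* $\underline\xi$ is the largest of the numbers $x_{\mu_1}(u_j)$ not exceeding $\xi$, or $-\infty$ if there is none. Its *upper value* $\overline\xi$ is minus the lower value of $-\xi$, computed from the law of $-\xi$ under $\mathsf H_0$. Thus $\underline\xi\le\xi\le\overline\xi$.

We call $(\underline\xi,\overline\xi)$ the *label* of $\xi$. Both coordinates are nondecreasing in $\xi$, so there are at most $2J+1$ labels. The next lemma shows that rounding loses only a small *fraction* of the probability of a threshold crossing, even a rare one.

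**Lemma 1.** *If $\xi_1,\dots,\xi_N$ are independent under $\mathsf P_1$, then for every real $A$,*
$$\mathsf P_1\Big(\sum\xi_r\ge A>\sum\underline\xi_r\Big)\le N\eta\Big[\mathsf P_1\Big(\sum\xi_r\ge A\Big)+\gamma\Big].$$
*The mirror statement holds for upper values under $\mathsf P_0$.*

*Proof.* Write $\xi_r=x_r(U_r)$, where $x_r$ is the quantile function above and the $U_r$ are independent and uniform on $(0,1)$. The map $\psi(u)=(1+\eta)u+\gamma\eta$ sends $u_j$ to $u_{j+1}$ for $j\ge0$. So if $\psi(U_r)<1$, a grid point lies in $[U_r,\psi(U_r)]$, and $\underline\xi_r\ge x_r(\psi(U_r))$.

Let $E=\{v\in(0,1)^N:\sum x_r(v_r)\ge A\}$, whose volume $|E|$ is $\mathsf P_1(\sum\xi_r\ge A)$. The lower values sum to at least $A$ whenever $(\psi(U_r))_r\in E$. This event has probability
$$(1+\eta)^{-N}\,|E\cap(\gamma\eta,1)^N|\ge(1-N\eta)|E|-N\gamma\eta.\qquad\blacksquare$$

### B. The Basic Scheme

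In slot $t$, SU $k$ sends the label of $L_t^k$, computed from the conditional laws of $L_t^k$ given its own earlier symbols. The FC knows these laws. It adds the lower values to obtain $\underline L_t$ and the upper values to obtain $\overline L_t$.

Given thresholds $A,B>0$, the FC stops with $\delta=1$ when $\underline L_t\ge A$, and with $\delta=0$ when $\overline L_t\le-B$. To satisfy (1), it randomizes at time $0$ among finitely many threshold pairs and the two immediate decisions.

### C. Event-triggered Enhancement

When $q$ is fixed and $\gamma\approx1/n$, a label takes about
$$m=\log_q\log n$$
slots to send. A periodic scheme pays twice: it waits for the next label to start, and then for it to finish. We remove the first wait by starting a label whenever an unusual observation occurs. For large $n$, set
$$M=\lceil m^2\rceil,\qquad h=\lceil\sqrt{m\log m}\,\rceil,\qquad \gamma=\frac1n,\qquad \eta=\frac1{KM^{K+2}}.$$

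Group the slots into *frames* of length $h$. Whenever we work with frames, $t$ counts frames, $L_t^k$ is the LLR at the end of frame $t$, and $X_t^k=L_t^k-L_{t-1}^k$.

Let $u_*$ be the largest grid point not exceeding $M^{-2}$. Call $X_t^k$ *extreme* if it is strictly above its upper $u_*$-quantile under $\mathsf P_1$, or strictly below its lower $u_*$-quantile under $\mathsf P_0$. An LLR is stochastically larger under $\mathsf P_1$ than under $\mathsf P_0$. Hence $X^k_t$ is extreme with probability at most $2M^{-2}$ under either hypothesis.

Non-extreme increments have only $O(\eta^{-1}\log M)$ labels, because $u_{j+1}\ge(1+\eta)u_j$. Such a label fits in $h_0=O(\log m)$ symbols. A general label fits in $m'=m+O(\log m)$ symbols. Put $R=\lceil m'/(h-h_0)\rceil$.

*Operations at the SU.* Frame $0$ is an *anchor*, with the known label $(0,0)$. A later frame is an anchor if its increment is extreme or if $M$ frames have passed since the last anchor. Packet $t$ has $h$ symbols and is sent during frame $t+1$.

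1. Its first $h_0$ symbols report that $X_t^k$ is extreme, or else give the label of $X_t^k$.
2. If $t$ is an anchor, the SU computes the label of $L_t^k$ from its conditional laws given its own packets $1,\dots,t-1$. It sends this label in the remaining positions of packets $t,\dots,t+R-1$, abandoning any unfinished label.
3. Unused positions are silent.

*Operations at the FC.* Let $v_k\le t$ be the latest anchor of SU $k$. Define
$$\underline L_t=\sum_{k}\Big(\underline L^k_{v_k}+\sum_{v_k<v\le t}\underline X_v^k\Big), \tag{6}$$
and define $\overline L_t$ likewise. Call a frame *quiet* if no SU has an extreme increment in it. If frames $t+1,\dots,t+R$ are quiet, no label needed in (6) is abandoned, so the FC knows $\underline L_t$ and $\overline L_t$ after packet $t+R$. It stops at the first such packet for which $\underline L_t\ge A$ or $\overline L_t\le-B$, and decides accordingly. It randomizes at time $0$ as before.

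## IV. Performance Analysis

We use the orders of optimality of [1], [5].

**Definition 1.** The *excess delay* of a test satisfying (1) is $\mathcal D=\max_i(\mathsf E_i[\mathcal T]-\mathsf E_i[\mathcal S])$. Consider SPRTs in a fixed model with $\alpha,\beta\to0$ *at the same rate*, meaning $|\log\beta|=\Theta(|\log\alpha|)$. A corresponding family of tests is *order-2* optimal if $\mathcal D=O(1)$, and *order-3* optimal if $\mathcal D\to0$.

### A. Upper and Lower Bounds

The first bound is non-asymptotic.

**Theorem 1.** *In every model and for every SPRT, if $q\ge1+8K\log(1+4n)$, the basic scheme can be tuned to satisfy (1) with*
$$\mathcal D\le\frac{44K\log(1+4n)}{q-1}.$$
*For all $q\ge2$ and $T\ge1$, some $T$-periodic $q$-ary test satisfies (1) with*
$$\mathcal D\le8T\big\lceil\log_q\big(1+8K\log(1+4n)\big)\big\rceil.$$

The enhancement gives the right constant for small alphabets.

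**Theorem 2.** *Fix $K$ and $q$, and let $m=\log_q\log n$. For all large $n$, uniformly over models and SPRTs with mean delays at most $n$, the event-triggered scheme can be tuned to satisfy (1) with*
$$\mathcal D\le m+O(\sqrt{m\log m}).$$
*Under either hypothesis, the long-run fraction of non-silent slots is $O(\sqrt{(\log m)/m})$. For every $T$, some $T$-periodic $q$-ary test satisfies (1) with $\mathcal D\le T(m+O(\sqrt{m\log m}))$.*

*Proof.* Theorems 1 and 2 are proved in Appendix A. ∎

The next theorem applies to every sampling rule, quantizer and fusion rule.

**Theorem 3.** *Let $K\ge2$ SUs follow model (4), and fix $T$. There are $c,C>0$, depending only on $K$, such that the following holds for every SPRT with $a=|\log\alpha|$ sufficiently large and $\beta\le1/a$.*

*(i) For every $q\ge2$, every $T$-periodic $q$-ary test satisfying (1) has*
$$\mathsf E_1[\mathcal T]-\mathsf E_1[\mathcal S]\ge T(\log_q\log a-C).$$

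*(ii) For $2\le q\le a^{1/4}$, every $q$-ary test satisfying (1) has*
$$\mathsf E_1[\mathcal T]-\mathsf E_1[\mathcal S]\ge c\min\{1,(\log a)/q\}.$$

*Proof.* See Appendix B. ∎

In model (4), the sample that carries $L_t$ across the threshold may have any of about $\log a$ orders of magnitude, and the FC must wait to learn which. With finite Kullback–Leibler numbers this is the only obstruction. Define the *scale entropy*
$$\mathcal H=\sum_{i=0}^1\sum_{k=1}^K\sum_{j\ge0}p_{ij}^k\log^+\frac1{p_{ij}^k},\qquad p_{ij}^k=\mathsf E_i\big[|l_1^k|;\ 2^j\le|l_1^k|<2^{j+1}\big].$$

**Theorem 4.** *Let $K\ge2$ and $\mathsf E_i|l_1^k|<\infty$ for all $i,k$. Let $\alpha,\beta\to0$ at the same rate.*

*(i) If $\mathcal H<\infty$, then for every fixed $T$ there are order-2 optimal $T$-periodic binary tests.*

*(ii) If $\mathcal H=\infty$, then for every fixed $q$, every family of $q$-ary tests satisfying (1) has $\mathcal D\to\infty$.*

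*Proof.* See Appendix C. ∎

### B. Comparisons

Let $\mathcal D^*(n,q,T)$ be the supremum, over models and SPRTs with mean delays at most $n$, of the infimum of $\mathcal D$ over $T$-periodic $q$-ary tests.

**Corollary 1.** *For fixed $K\ge2$, $q$ and $T$, as $n\to\infty$,*
$$\mathcal D^*(n,q,T)=(1+o(1))\,T\log_q\log n.$$

*Proof.* Theorem 2 gives the upper bound. In model (4), take thresholds $\pm A$ with $A=cn$ and $c$ small enough that both mean delays are at most $n$. Then $\beta\le e^{-A}$ and $\mathsf P_0(L_1\ge1)^{\lceil A\rceil}\le\alpha\le e^{-A}$. So $a=\Theta(n)$, and Theorem 3(i) applies. ∎

**Corollary 2.** *Fix $K\ge2$, let $\alpha,\beta\to0$ at the same rate, and let $s=\log_2q$ vary with $\alpha$. In every model:*

- *order-2 optimality is attainable if $s=\Omega(\log\log|\log\alpha|)$;*
- *order-3 optimality is attainable if $s-\log_2\log|\log\alpha|\to\infty$.*

*In model (4), each condition is also necessary.*

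*Proof.* We may take $n=O(a)$. Apply Theorems 1 and 3. ∎

Thus no model needs the $\log_2|\log\alpha|$ bits used in [1]. For the bounded LLRs assumed there, one bit per period suffices. More generally, the inequality
$$p\log^+(1/p)\le2p\log j+j^{-2},\qquad j\ge1, \tag{7}$$
shows that $\mathcal H<\infty$ whenever $|l|\log\log(|l|+3)$ is integrable for all SUs and both hypotheses. This covers the energy and Gaussian detectors of [1]. Finite Kullback–Leibler numbers alone are not enough. If $f_0(y)=e^{-y}$ and $f_1$ has a tail of order $1/(y^2\log y\,(\log\log y)^2)$, then $p^k_{1j}=\Theta(1/(j\log^2j))$ and $\mathcal H=\infty$.

In [1], a factor $T$ in favor of event-triggered sampling appears when two upper bounds are compared. Theorem 2 and Corollary 1 establish such a factor between the worst-case optima. With the same alphabet and a lower message rate, our event-triggered scheme has asymptotically $1/T$ times the worst-case excess delay of the best $T$-periodic tests, and no scheme gains more.

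These gains use resources that [1] does not. Our SUs keep their memory after transmitting, and the FC uses the clock and the sender's identity. The schemes of Section III also require conditional distributions, and we make no claim about the cost of computing them.

## V. Conclusion

For a fixed number $K\ge2$ of independent SUs with i.i.d. observations, local memory and no feedback, the worst-case price of a fixed $q$-ary link is asymptotically $\log_q\log n$ slots. We also found the worst-case number of bits required for order-2 and order-3 optimality. For finite Kullback–Leibler numbers, finite scale entropy is the exact condition under which a fixed number of bits suffices. We have not determined the optimal dependence on $K$.

## Appendix A

We first recall the solution of the Bayes problem [2], [14]. For positive weights, the risk
$$w_0\mathsf P_0(\delta=1)+w_1\mathsf P_1(\delta=0)+c_0\mathsf E_0[\mathcal T]+c_1\mathsf E_1[\mathcal T]$$
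equals $\mathsf E_1[\sum_{0\le t<\mathcal T}c(L_t)+G_\delta(L_{\mathcal T})]$, where
$$c(x)=c_1+c_0e^{-x},\qquad G_1(x)=w_0e^{-x},\qquad G_0(x)=w_1.$$
Let $G_*(x)\le\min\{G_0(x),G_1(x)\}$ be the minimal centralized risk when the walk starts at $x$. Either an immediate decision is optimal at $x=0$, or there are $A,B>0$ such that $G_*=G_1$ on $[A,\infty)$, $G_*=G_0$ on $(-\infty,-B]$, and $G_*(x)=c(x)+\mathsf E_1[G_*(x+L_1)]$ on $(-B,A)$.

The following lemma reduces the analysis to counting the slots in which the FC could have stopped but did not. The process $d_t$ represents a pending decision and need not be known to the FC.

**Lemma 2.** *Fix the SUs' encoders and constants $\omega\ge0$, $\kappa\in[0,\frac14]$. Suppose that for all $A,B>0$ there are an FC rule $(\mathcal T,\delta)$ and a process $d_t\in\{0,1,*\}$, adapted to the observations and with $d_0=*$, such that:*

*(a) $d_t$ changes to $1$ only when $L_t\ge A$, and to $0$ only when $L_t\le-B$. On stopping, $\delta=d_{\mathcal T}\ne*$.*

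*(b) For every integer $\tau$ and $i=0,1$,*
$$\sum_{t<\tau}\mathsf P_i(\mathcal T>t,\ d_t\ne*)+F_\tau\le\omega+\kappa(\mathsf E_0+\mathsf E_1)[\mathcal T\wedge\tau],$$
*where*
$$F_\tau=\sum_{t<\tau}\big[\mathsf P_1(\mathcal T>t,d_t=*,L_t\ge A)+\mathsf P_0(\mathcal T>t,d_t=*,L_t\le-B)\big].$$

*Let a centralized test have error probabilities $\alpha,\beta>0$ and mean delays $n_0,n_1\le n$. Then for every $\varepsilon>0$, some finite mixture of these rules and the immediate decisions satisfies (1) and*
$$\mathsf E_i[\mathcal T]\le n_i+\omega+4\kappa(n+\omega)+\varepsilon,\qquad i=0,1.$$

*Proof.* Call $t<\mathcal T$ *wasted* if $d_t\ne*$ or $L_t\notin(-B,A)$. For events determined by time $t$, we have $\mathsf P_0\le\mathsf P_1$ on $\{L_t\ge A\}$ and $\mathsf P_1\le\mathsf P_0$ on $\{L_t\le-B\}$. So (b) bounds the $\mathsf P_i$-mean number of wasted times before $\tau$.

The number of visits to $(-B,A)$ has finite mean. Adding the bounds for $i=0,1$ and using $2\kappa<1$ therefore gives $\mathsf E_i[\mathcal T]<\infty$. By (a) and (2), the error probabilities of the rule are at most $e^{-A}$ and $e^{-B}$.

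Fix positive weights, and suppose first that they give Bayes thresholds $A,B>0$. Use the corresponding rule, and put $\Phi_t=G_{d_t}(L_t)$. If $d_{t+1}\ne d_t$, then (a) gives $\Phi_{t+1}=G_*(L_{t+1})$. Hence always $\Phi_{t+1}\le G_{d_t}(L_{t+1})$. Both $G_0(L_t)$ and $G_1(L_t)$ are $\mathsf P_1$-martingales, so on $\{\mathcal T>t\}$,
$$c(L_t)+\mathsf E_1[\Phi_{t+1}\mid\text{data up to }t]\le\Phi_t+c(L_t)\mathbf 1_{\{t\text{ wasted}\}}.$$

Sum over $t$ and apply Fatou's lemma. With $e_i=\mathsf E_i[\mathcal T]-\kappa(\mathsf E_0+\mathsf E_1)[\mathcal T]$, we obtain
$$
\begin{aligned}
w_0\mathsf P_0(\delta=1)+w_1\mathsf P_1(\delta=0)+\sum_ic_ie_i&\le G_*(0)+(c_0+c_1)\omega\\
&\le w_0\alpha+w_1\beta+\sum_ic_i(n_i+\omega).
\end{aligned}\tag{8}
$$
If instead an immediate decision is Bayes optimal, that decision satisfies (8).

Let $\mathcal C$ be the convex set of vectors $(\mathsf P_0(\delta=1),\mathsf P_1(\delta=0),e_0,e_1)$ of finite mixtures. Suppose that $(\alpha,\beta,n_0+\omega,n_1+\omega)$ is outside the closure of $\mathcal C+\mathbb R_+^4$. Then a nonnegative weight vector separates them strictly. Coordinate sums are nonnegative on $\mathcal C$, so the separation persists after adding a small multiple of $(1,1,1,1)$ to the weights. This contradicts (8).

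So there are mixtures that exceed the target vector by arbitrarily little in each coordinate. Mix them further, with small weight, with a fixed rule whose errors are at most $\alpha/2$ and $\beta/2$. This gives (1) and $e_i\le n_i+\omega+\varepsilon/2$. Finally,
$$(\mathsf E_0+\mathsf E_1)[\mathcal T]=\frac{e_0+e_1}{1-2\kappa}\le4(n+\omega+\varepsilon/2),$$
which gives the claim. ∎

*Proof of Theorem 1.* Take $\gamma=1/(4n)$ and $\eta=4\log(1+4n)/(q-1)$. Then $2J+1\le q$ and $\theta:=K\eta\le\frac12$. Let $d_t=*$ until the FC stops.

Given all symbols before slot $t$, the $L_t^k$ are independent and have the laws used by the quantizers. These symbols also determine $\{\mathcal T\ge t\}$. Applying Lemma 1 conditionally and rearranging gives
$$\mathsf P_1(\mathcal T\ge t,\ L_t\ge A>\underline L_t)\le2\theta\big[\mathsf P_1(\mathcal T\ge t,\ \underline L_t\ge A)+\gamma\mathsf P_1(\mathcal T\ge t)\big].$$
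The first event on the right implies $\mathcal T=t$. Sum over $t$ and add the mirror bound. Then (b) holds with $\omega=4\theta$ and $\kappa=\theta/(2n)$. Lemma 2 with $\varepsilon=\theta$ gives $\mathcal D\le4\theta+6\theta+\theta$, which is the first claim.

For the second claim, let $r=\lceil\log_q(1+8K\log(1+4n))\rceil$. Treat each frame of $rT$ slots as one observation, with an alphabet of size $q^r$. The SPRT becomes a centralized test that uses $\lceil\mathcal S/(rT)\rceil\le\mathcal S$ frames. The argument above loses at most $5.5$ frames. Rounding up costs at most one frame, and so does transmission. ∎

*Proof of Theorem 2.* We count time in frames and let $\mathcal T$ be the index of the last packet used. If no attempt is pending, an *attempt* starts at frame $t$ when $\underline L_t\ge A$ or $\overline L_t\le-B$. While it is pending, $d_t$ is the corresponding decision; otherwise $d_t=*$. The attempt is canceled at the next non-quiet frame, where a new one may start. It succeeds if it survives $R$ further frames.

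The first success is exactly the FC's stopping time, so (a) holds. Under either hypothesis, each attempt succeeds with conditional probability at least $1-2KR/M^2\ge\frac12$. Each contributes at most $R$ times $t<\mathcal T$ with $d_t\ne*$. Therefore
$$\sum_t\mathsf P_i(\mathcal T>t,\ d_t\ne*)\le\frac{R}{1-2KR/M^2}=R+o(1). \tag{9}$$

Next fix $t$ and put $E_t=\{\mathcal T>t-M\}$. Consider a deterministic vector $(v_k)$ with $\max\{0,t-M+1\}\le v_k\le t$. Define the label of $L^k_{v_k}$ as if $v_k$ were an anchor, and condition on each SU $k$'s packets before $v_k$. This determines $E_t$. The variables $L_{v_k}^k$ and $X_v^k$, $v_k<v\le t$, are then independent and have the laws used in their labels. There are at most $KM$ of them.

Apply Lemma 1 and take a union bound over the at most $M^K$ vectors, one of which is the actual vector of anchors. Since $M^K\cdot KM\eta=1/M$, rearranging gives
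$$\mathsf P_1(E_t,\ L_t\ge A>\underline L_t)\le\frac2M\big[\mathsf P_1(E_t,\ \underline L_t\ge A)+\gamma\mathsf P_1(E_t)\big]. \tag{10}$$

If $\underline L_t\ge A$ and the next $R$ frames are quiet, then $\mathcal T\le t+R$. Hence
$$\sum_t\mathsf P_1(E_t,\ \underline L_t\ge A)\le2\sum_t\mathsf P_1(t-M<\mathcal T\le t+R)\le2(M+R).$$
Also $\sum_{t<\tau}\mathsf P_1(E_t)\le M+\mathsf E_1[\mathcal T\wedge\tau]$. Together with (9), (10) and the mirror bounds, this proves (b) with $\omega=R+O(1)$ and $\kappa=2/(nM)$.

By Lemma 2 the loss is $R+O(1)$ frames, including rounding and transmission. In slots, this is
$$h(R+O(1))=m'\big(1+O(h_0/h)\big)+O(h)=m+O(\sqrt{m\log m}).$$

Anchors occur at a rate of at most $M^{-1}+2M^{-2}$ per frame. So the fraction of non-silent slots is at most $(h_0+3m'/M)/h$, as claimed. For the $T$-periodic statement, treat $T$ slots as one. ∎

## Appendix B

We first bound what a short word can reveal, in any model. Unmarked probabilities and expectations refer to $\mathsf H_1$.

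Fix a $T$-periodic $q$-ary test satisfying (1), and let its encoders keep running after the FC stops. Fix an SU $k$ and an integer $d\ge1$. Let $\mathcal F_{t-1}$ be generated by all randomization and all observations before slot $t$. Let $\mathcal R_t$ be generated by all randomization and all observations up to slot $t+d-1$ *except* $y_t^k$.

The word $W_t$ sent by SU $k$ in slots $t,\dots,t+d-1$ has at most $Q=q^{\lceil d/T\rceil}$ values. Define
$$\lambda_t=\log\frac{\mathsf P_1(W_t=w\mid\mathcal R_t)}{\mathsf P_0(W_t=w\mid\mathcal R_t)}\bigg|_{w=W_t}.$$
It depends only on SU $k$'s observations and the randomization. It takes values in an $\mathcal R_t$-measurable set $\Lambda_t$ of at most $Q$ points. Let $Z_t$ be the sum of the absolute LLR increments of all SUs in slots $t,\dots,t+d-1$, omitting $|l_t^k|$.

**Lemma 3.** *Let $g,z>0$ and $0<b\le a+g$. Put $\sigma=\min\{t:L_t\ge b\}$ and $D_t=b-L_{t-1}$. Let $I_t=(\lambda_t^++3g,\ l_t^k-g]$ if $Z_t\le g$ and $l_t^k\le z$, and $I_t=\emptyset$ otherwise. Then, with $C$ depending only on the model,*
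$$\mathsf P(\lambda_t>l_t^k+x\mid\mathcal R_t)\le e^{-x}\qquad(x>0), \tag{11}$$
$$\mathsf P(\mathcal T<\sigma+d,\ Z_\sigma\le g,\ D_\sigma>\lambda_\sigma^++3g)\le\beta+(d+2)e^{-g}, \tag{12}$$
$$\mathsf P(\mathcal T\ge\sigma+d)\ge\sum_t\mathsf P(D_t\in I_t)-\beta-(d+C)e^{-g}. \tag{13}$$

*Proof.* We have $\mathsf E_1[e^{\lambda_t-l_t^k}\mid\mathcal R_t]=\mathsf E_0[e^{\lambda_t}\mid\mathcal R_t]=1$. Markov's inequality gives (11).

The event
$$E_t=\{t\le\mathcal T<t+d,\ \delta=1,\ Z_t\le g,\ D_t>\lambda_t+3g\}$$
is determined by $(\mathcal R_t,W_t)$. The LLR of this information is $L_{t+d-1}-l_t^k+\lambda_t$, which on $E_t$ is less than $b-2g\le a-g$. Thus
$$\sum_t\mathsf P_1(E_t)\le e^{a-g}\sum_t\mathsf P_0(t\le\mathcal T<t+d,\ \delta=1)\le de^{-g}.$$
This handles $\delta=1$ with $\sigma\le\mathcal T<\sigma+d$.

If $\delta=1$ and $\mathcal T<\sigma$, then by (2), outside probability $2e^{-g}$, we have $L_{\sigma-1}>L_{\mathcal T}-g>a-2g$. In that case $D_\sigma<3g$. Adding $\mathsf P(\delta=0)\le\beta$ proves (12).

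Finally, $D_t\in I_t$ implies $L_t\ge b$ and $L_{t-1}<b-3g$. So $t\ge\sigma$, and the mean number of such $t>\sigma$ is at most $U(-3g)\le Ce^{-g}$. Hence $\mathsf P(D_\sigma\in I_\sigma)\ge\sum_t\mathsf P(D_t\in I_t)-Ce^{-g}$. Now (12) gives (13). ∎

For the rest of this appendix we use model (4), take $a$ large, and set
$$g=\log^3a,\qquad b=a+g,\qquad w=\frac{a}{\log^4a},\qquad z=\frac{a}{\log^5a}.$$
By (5), $1-\mathsf E[e^{-l/x}]\ge c(\log x)/x$ for large $x$. So (3) with $u=1/x$, and (5) again, give
$$U(x)\le\frac{Cx}{\log x},\qquad \mathsf E[\min\{|l|,x\}]\le1+\log x\qquad(x\ge2). \tag{14}$$

Given $k$, choose another SU. By (5), the law of its increments dominates $1/(8w)$ times the uniform law on $[w,2w]$. Using auxiliary randomness, we can therefore mark its slots independently, each with probability $1/(8w)$, so that marked increments are uniform on $[w,2w]$. Let $\nu_k$ be the first marked slot.

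The next lemma says that this one increment hides the distance to the threshold from SU $k$.

**Lemma 4.** *The event $\mathcal B=\{D_\sigma>z\}\cup\{\max_k\nu_k\ge\sigma\}$ has probability at most $C\log\log a/\log a$.*

*Moreover, let $J_t\subset(0,z]$ be random intervals determined by the test's randomization, SU $k$'s observations, and all observations from slot $t$ on. If $0\le b_-\le\mathsf E[\,|J_t|\mid\mathcal F_{t-1}]\le b_+$ for all $t$, then*
$$\frac{cb_-}{\log a}\le\sum_t\mathsf P(\nu_k<t,\ D_t\in J_t)\le\frac{Cb_+}{\log a}. \tag{15}$$

*Proof.* Let $t_1=\lceil a/\log^2a\rceil$. Then $\mathsf P(\nu_k>t_1)\le e^{-(\log a)^2/8}$. Truncating increments at $a$ and using (14) gives
$$\mathsf P(\sigma\le t_1)\le Kt_1(1+\log a)/a\le C/\log a.$$
By (2), $\mathsf P(D_\sigma>2a)\le e^{g-a}$. For $z\le x\le2a$,
$$\mathsf P(x<D_\sigma\le2x)\le U(x)\,\mathsf P(L_1>x)\le U(x)K^2/x\le C/\log a.$$
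Since $O(\log\log a)$ such ranges cover $(z,2a]$, the first claim follows.

Let $V$ be the increment in the first marked slot, and put $D_t'=D_t+V$. On $\{\nu_k<t\}$, $V$ is uniform and independent of $(\nu_k,D_t',J_t)$. Hence
$$\mathsf P(\nu_k<t,\ D_t\in J_t)=\frac1w\,\mathsf E\big[\,|J_t\cap[D_t'-2w,D_t'-w]|;\ \nu_k<t\big].$$

Let $wu_+$ be the mean number of $t>\nu_k$ with $D_t'\in[w,2w+z]$. Define $wu_-$ in the same way with $[w+z,2w]$. By symmetry, neither depends on $k$. Conditioning on the past shows that the sum in (15) lies between $b_-u_-$ and $b_+u_+$. By (14),
$$u_+\le U(2w)/w\le C/\log a,\qquad u_+-u_-\le2U(z)/w\le C/\log^2a.$$

It remains to bound $u_+$ from below. The SU $k$ with the largest increment at $\sigma$ satisfies $0<D_\sigma\le Kl_\sigma^k$. Apply the upper estimate to $J_t=(0,\min\{z,K(l_t^k)^+\}]$ and sum over $k$. This gives $\frac12\le\mathsf P(\mathcal B^c)\le Cu_+\log a$. Hence $u_-\ge c/\log a$. ∎

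*Proof of Theorem 3.* We first show that
$$\mathsf E[\mathcal T]-\mathsf E[\mathcal S]\ge\sum_{d\ge1}\mathsf P(\mathcal T\ge\sigma+d)-Cae^{-g}. \tag{16}$$
Consider the centralized test that stops at $\mathcal T\wedge\sigma$, deciding $1$ if $\sigma<\mathcal T$ and $\delta$ otherwise. Its error probabilities are at most $\alpha(1+e^{-g})$ and $\beta$. With probability $2e^{-g}$, replace it by the SPRT with thresholds $\log\beta$ and $a+\log2$. The mixture satisfies (1) and has mean delay at most $\mathsf E[\mathcal T\wedge\sigma]+Cae^{-g}$. The Wald–Wolfowitz theorem gives (16).

*(i)* Let $d\le\log a$. For each $k$, writing $l=l_t^k$, let $J_t=(0,r_t]$ with
$$r_t=\begin{cases}\min\{z,Kl^+\},&Z_t>g,\\ \min\{z,Kl^+,\lambda_t^++3g\},&Z_t\le g,\ \lambda_t\le l+g,\\0,&\text{otherwise.}\end{cases}$$
There are three contributions to $\mathsf E[r_t\mid\mathcal F_{t-1}]$.

- The first case contributes $o(1)$. Indeed, $Z_t$ is independent of $l$ and the past, $\mathsf P(Z_t>g)\le Kd(1+\log g)/g$, and $\mathsf E[\min\{z,Kl^+\}]\le C\log a$.
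- The second case with $\lambda_t\le2g$ contributes at most $\mathsf E[\min\{Kl^+,5g\}]\le C\log\log a$.
- In the second case with $\lambda_t>2g$, we have $r_t\le3\lambda_t$ and $l>\lambda_t/2$. Given $\mathcal R_t$, each $\lambda\in\Lambda_t$ contributes at most $3\lambda\,\mathsf P(l>\lambda/2)\le6$.

So we may take $b_+=6Q+C\log\log a$. By (11), the probability that $\lambda_t>l_t^k+g$ for some $t\le\sigma$ is at most $e^{-g}\mathsf E[\sigma]\le Cae^{-g}$.

Exclude this event and the event in (12) for every $k$, and exclude $\mathcal B$. Then $\mathcal T<\sigma+d$ implies $\nu_k<\sigma$ and $D_\sigma\in J_\sigma$ for the SU with the largest increment at $\sigma$. Lemma 4 yields
$$\mathsf P(\mathcal T<\sigma+d)\le C\,\frac{q^{\lceil d/T\rceil}+\log\log a}{\log a}.$$
The sum of these bounds over $1\le d\le T\lfloor\log_q\log a\rfloor$ is at most $CT$. Substituting in (16) proves (i).

*(ii)* Enlarging the alphabet if necessary, assume $q\ge\log a$. Take $d=1$ and the intervals $I_t$ of Lemma 3. Condition on $\mathcal R_t$, and suppose $Z_t\le g$. Given $\mathcal F_{t-1}$, this has probability at least $\frac12$.

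Let $\rho(x)$ be the distance from $x$ to $\Lambda_t\cup\{0\}$. If $l_t^k=x\in(0,z]$ and $\lambda_t\le x+g$, then $|I_t|\ge\rho(x)-4g$. Indeed, when $\rho(x)>4g$ we must have $\lambda_t^+\le x-\rho(x)$. By (5) and (11),
$$\mathsf E[\,|I_t|\mid\mathcal R_t]\ge\int_{\sqrt a}^z\frac{(\rho(x)-4g)^+}{2x^2}\,dx-ze^{-g}.$$

There are $N=\Theta(\log a)$ dyadic intervals $(x,2x)$ in $[\sqrt a,z]$. At least half contain at most $2q/N$ points of $\Lambda_t$. On each of these, by Cauchy–Schwarz,
$$\int_x^{2x}\rho\ge\frac{x^2}{4(1+2q/N)}\ge\frac{cx^2\log a}{q}.$$
The correction $4gx$ is negligible because $x/q\ge a^{1/4}$. Summing over these intervals gives $\mathsf E[\,|I_t|\mid\mathcal F_{t-1}]\ge c(\log a)^2/q$.

Now (13) and (15) give $\mathsf P(\mathcal T\ge\sigma+1)\ge c(\log a)/q$, since $\beta\le1/a$. Substituting in (16) proves (ii). ∎

## Appendix C

Constants may now depend on the model, $q$ and $T$. We work under $\mathsf H_1$, the other hypothesis being symmetric. Let $\sigma=\min\{t:L_t\ge a\}$.

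**Lemma 5.** *If $\beta\le1/a$, every test satisfying (1) has $\mathsf E[(\sigma-\mathcal T)^+]\le C$. Moreover, $0\le\mathsf E[\sigma]-\mathsf E[\mathcal S]\le C$.*

*Proof.* By (3) and the strong Markov property,
$$\mathsf E[(\sigma-\mathcal T)^+]\le C\big(1+\mathsf E[(a-L_{\mathcal T})^+]\big).$$
By (2), the events $\delta=1$ and $\delta=0$ contribute at most $1$ and $\beta a+1$ to the last expectation. This applies in particular to $\mathcal S$. Finally, the SPRT with thresholds $\log\beta$ and $a$ satisfies (1) and stops by time $\sigma$, so $\mathsf E[\mathcal S]\le\mathsf E[\sigma]$. ∎

*Proof of Theorem 4(i).* We begin with a code for orders of magnitude. The weights
$$w_j=\max_{r\ge0}\,2^{-|j-r|}\Big(2^{-r}+\sum_{i,k}p_{ir}^k\Big)$$
are summable. By Kraft's inequality, for a large integer $C_0$ there is a binary prefix code with lengths $\ell(j)=C_0+\lceil\log_2(1/w_j)\rceil\ge2$. These satisfy $|\ell(j+1)-\ell(j)|\le1$.

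Put $j(x)=\lfloor\log_2(2+|x|)\rfloor$ and $\varphi(x)=2^{j(x)}\ell(j(x))$. Since $\mathcal H<\infty$, we have $\mathsf E_i[\varphi(l_1^k)]<\infty$. The function $\varphi$ is nondecreasing in $|x|$, and $\varphi(2x)\le C\varphi(x)$. So the same integrability holds for the increment $X_t^k$ over a frame of any fixed length.

Use frames of $hT$ slots, with $h$ chosen below. After frame $t$, SU $k$ forms the integer $N_t^k=\lfloor L_t^k\rfloor-\lfloor L_{t-1}^k\rfloor$. Its record consists of a sign bit, the codeword for $j=j(N_t^k)$, and the $j+1$ binary digits of $|N_t^k|$, most significant first. Records are sent in order, at $h$ bits per frame. The FC can parse them because it knows when each becomes available.

Let $Y_t=1+\sum_k|X_t^k|$. Every record of frame $t$ has length at most $b_t=C+2j(Y_t)$. The $b_t$ are i.i.d., have an exponential moment, and have mean $O(\log h)$ by Jensen's inequality. Fix $h$ larger than this mean under both hypotheses.

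Let $\tau$ be the first frame with $\sum_k\lfloor L_t^k\rfloor\ge a$ or $\sum_k\lfloor L_t^k\rfloor\le\log\beta-K$. The corresponding decision satisfies (1). By (2) and (3), the mean number of frames needed to reach $a+K$ after slot $\sigma$ is bounded. Lemma 5 therefore gives $hT\,\mathsf E[\tau]\le\mathsf E[\mathcal S]+C$.

The FC stops as soon as the received bits determine $\tau$ and the decision. It remains to bound the mean number of bits this takes after frame $\tau$.

The event $\tau=t$ puts $L_{t-1}$ within $K+Y_t$ of $a$ or $\log\beta$. Given the increments of frames $t-r,\dots,t$, it confines the independent variable $L_{t-r-1}$ to two intervals of length $O(Y_t)$. Hence, if $\chi_t\ge0$ is a fixed function of these increments, (3) gives
$$\sum_{t>r}\mathsf E[\chi_t;\ \tau=t]\le C\,\mathsf E[Y_{r+1}\chi_{r+1}], \tag{17}$$
with $C$ independent of $r$. The waiting time has three parts.

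- *Earlier records.* At every SU, the backlog ahead of record $t$ is at most $\sum_{1\le r<t}(b_{t-r}+\dots+b_{t-1}-rh)^+$. By (17), its mean at $\tau$ is at most $C\,\mathsf E[Y_1]\sum_r\mathsf E[(b_1+\dots+b_r-rh)^+]$. This is finite by Chernoff's bound.
- *The sign and codeword.* Their length is at most $2+\ell(j(X_t^k))$. By (17), independence across SUs and integrability of $\varphi(X_1^k)$, its mean at $\tau$ is bounded.
- *The digits.* After $v$ digits from each SU, or all of them if there are fewer, the FC knows $\sum_k\lfloor L_\tau^k\rfloor$ to within $K2^{j(Y_\tau)+1-v}$. It knows it exactly if $v>j(Y_\tau)$. If it still cannot decide, then $v\le j(Y_\tau)$ and $L_\tau$ is within $C2^{j(Y_\tau)-v}$ of a threshold. The argument for (17) bounds this probability by $C\,\mathsf E[2^{j(Y_1)-v};\ j(Y_1)\ge v]$. The sum over $v\ge0$ is at most $C\,\mathsf E[Y_1]$.

All three bounds are independent of $\alpha$ and $\beta$. ∎

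*Proof of Theorem 4(ii).* By symmetry, suppose the series defining $\mathcal H$ diverges for $i=1$ and $k=1$. The function $p\log^+(1/p)$ is subadditive, and $\mathsf P(l^1_1\le-x)\le e^{-x}$. So the series also diverges for $p_j=\mathsf E[l_1^1;\ 2^j\le l_1^1<2^{j+1}]$.

Let $\Gamma(N)$ be the sum of the $p_j$ after the $N$ largest are removed. For every positive integer $C_1$,
$$\sum_{d\ge1}\Gamma(C_1q^d)=\infty. \tag{18}$$
Otherwise the decreasing rearrangement would satisfy $\sum_jp_{(j)}\log j<\infty$, and (7) would make the entropy finite.

Choose a bounded interval on which the law of $l_1^2$, the increment of SU 2, is nondegenerate. Let $V$ be the sum of the first $N$ increments of SU 2 that fall in it, and let $\nu$ be the slot of the last one. By the Berry–Esseen theorem [15, Ch. XVI], the distribution function of $V$ is within $C/\sqrt N$ of the normal one with the same mean and variance. So there are $c,h_1>0$, independent of $N$, such that
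$$\mathsf P(V\in I)\ge c|I|/\sqrt N \tag{19}$$
for every interval $I$ of length at least $h_1$ lying within $2\sqrt N$ of $\mathsf E[V]$.

Fix $d$. Apply Lemma 3 with $k=1$, $b=a$ and $g=C_2d$. By Markov's inequality, we can choose $C_2\ge\max\{1,h_1\}$, independent of $d$, so that $\mathsf P(Z_t\le g)\ge\frac12$.

Call $j$ *clean* if $2^j\ge16g$ and $\Lambda_t$ misses $[2^{j-1},2^{j+2}]$. At most $4q^d+\log_2(32g)\le C_1q^d$ indices are not clean. Suppose $Z_t\le g$, $l_t^1\le z$, and $l_t^1\in[2^j,2^{j+1})$ for a clean $j$. Unless $\lambda_t>l_t^1+2^j$, we then have $\lambda_t<2^{j-1}$, and hence $|I_t|\ge l_t^1/4\ge h_1$. Use (11) with $x=2^j$, and take $z$ large, depending only on $d$. This gives
$$\mathsf E\big[\,|I_t|\mathbf 1_{\{|I_t|\ge h_1\}}\mid\mathcal F_{t-1}\big]\ge\tfrac18\Gamma(C_1q^d)-Ce^{-g}. \tag{20}$$

Take $\sqrt N$ larger than $z$, and larger than the span of $L_1$ if $L_1$ is arithmetic. The renewal theorem for walks with positive finite mean [15, Ch. XI] says that the mean number of visits to an interval of length $x$, shifted to $+\infty$, tends to $x/\mathsf E[L_1]$. In the arithmetic case, $x$ must be a multiple of the span. By Fatou's lemma, as $a\to\infty$, the mean number of $t>\nu$ with $|D_t+V-\mathsf E[V]|\le\sqrt N$ therefore has lower limit at least $\sqrt N/\mathsf E[L_1]$.

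On $\{\nu<t\}$, $V$ is independent of $(\nu,D_t+V,I_t)$. Combining the last bound with (19), (20) and (13), we obtain
$$\liminf_{a\to\infty}\mathsf P(\mathcal T\ge\sigma+d)\ge c\,\Gamma(C_1q^d)-C(d+1)e^{-d},$$
with $c$ and $C$ independent of $d$. Summing over $d$ and using (18) and Fatou's lemma gives $\mathsf E[(\mathcal T-\sigma)^+]\to\infty$. By Lemma 5, $\mathsf E[\mathcal T]-\mathsf E[\mathcal S]\to\infty$. ∎
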